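\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Lat}{\mathbb L}
\newcommand{\Lap}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{The transport cost of hiding a measure flow from mobile sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

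\begin{document}

\maketitle

\begin{abstract}
In the Bayes Hilbert approach of Mis and de Hoop to the recovery of measure flows, a perturbation that avoids moving sensors is detected through the transport cost of its motion. We determine the order of this cost. For $r$ sensors of radius $\delta$ covering a small part of the unit cube in $\R^d$, it is governed by the critical speed
\[
v_*=(r\delta^d)^{-1/2}+\Lambda\,(r\delta^{d-1})^{-1},
\]
where $\Lambda=\log(1/\delta)$ if $d=2$ and $\Lambda=1$ otherwise.

At speeds $v\ll v_*$, any smooth flow can impersonate any other, whatever the sensor trajectories. It can be altered so as to agree with the other flow wherever the sensors look, with vanishing change in its coordinates, its canonical velocity and its action. In particular, one planar sensor can cover the square an unbounded number of times and still be deceived in this way.

The threshold is sharp, including the logarithm. For an explicit class of kernels and optimally chosen trajectories, the largest Wasserstein distance between two flows of bounded density and action that share the same data is of order $\min\{1,\delta+v_*/v\}$.
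\end{abstract}

\tableofcontents

\section{Introduction}

We ask how fast localized sensors must move before the transport cost of a measure flow helps to identify it. The setting is that of \citet{MdH}. A flow $\rho_t$ of probability measures on $\Omega=(0,1)^d$ has Bayes Hilbert coordinates $h(t)=\clr(\rho_t)$ and transport action
\[
\mathcal A[h]=\int_0^1\mathfrak g_{h(t)}\bigl(\dot h(t),\dot h(t)\bigr)\,\d t,
\]
and it is observed by $r$ sensors of radius $\delta$. A perturbation that stays out of sight of moving sensors must itself move, and motion costs action. Mis and de Hoop encode this mechanism in their joint transport--observability form. They prove that suitable sensors make the form coercive on a finite-dimensional subspace, and that it is never coercive in $L^2$ on the ambient space. The second result rests on highly oscillatory perturbations. It leaves open whether the action controls the large-scale features of the flow, as measured for instance by the Wasserstein distance.

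We show that the answer depends on how the sensor speed $v$ compares with
\begin{equation}\label{eq:vstar}
v_*=v_*(r,\delta):=\frac1{\sqrt{r\delta^d}}+\frac{\Lambda}{r\delta^{d-1}},
\qquad
\Lambda:=\begin{cases}\log(1/\delta),&d=2,\\ 1,&d\ne2.\end{cases}
\end{equation}
For one sensor, $v_*$ is of order
\[
\delta^{-1/2}\quad(d=1),\qquad \delta^{-1}\log(1/\delta)\quad(d=2),\qquad \delta^{1-d}\quad(d\ge3).
\]
Our main construction, Theorem~\ref{thm:cloak}, produces for arbitrary trajectories a density with values in $[0,1]$ that fills almost all of $\Omega$, vanishes wherever a sensor is looking, and has transport cost $O(v^2/v_*^2)$. As a consequence, when $r\delta^d\to0$ and $v/v_*\to0$, every smooth flow is a limit of flows that reproduce the true data exactly, and the actions converge too (Theorem~\ref{thm:impersonation}). This remains so if the trajectories are designed with knowledge of the truth, and if each sensor records the whole density in its footprint.

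An unvisited region is an obvious hiding place, but it is guaranteed to exist only below the covering speed $1/(r\delta^{d-1})$. The critical speed can be much larger. A planar sensor may cover the square $o(\log(1/\delta))$ times, and $r$ planar sensors may cover it $o(\sqrt r)$ times, while hiding remains asymptotically free.

In the other direction, Theorem~\ref{thm:stability} gives trajectories against which hiding is no cheaper than in our construction. The two results determine the size of the largest invisible perturbation up to constants (Corollary~\ref{cor:sharp}). The order in which the cube is scanned matters: a single sensor on a raster path needs speed at least of order $\delta^{1/2-d}$, which for $d\ge2$ is far above $v_*$.

The paper proceeds from a lattice problem to the continuum. Section~\ref{sec:setting} fixes the model. Section~\ref{sec:lattice} gives two ways of evading a search on a lattice, one for each term of \eqref{eq:vstar}. Section~\ref{sec:invisible} turns them into invisible perturbations of measure flows. Section~\ref{sec:sharp} constructs the optimal scan and compares the two bounds.

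\subsection{Related work}

The observation model, the transport form and the joint form are due to \citet{MdH}. Their ambient obstruction (Section~4.5 there) and their single-sensor design (Section~5.5 there) involve no speed limit. The action is that of \citet{BB}. It was used to regularize dynamic inverse problems by \citet{BF} and \citet{SSW}. We know of no earlier determination of the sensor speed at which this penalty becomes informative.

Moving sensors have been studied under other kinds of prior information. \citet{UV} and \citet{GRUV} treat bandlimited fields. \citet{dHKT} treat solutions of conservative equations, and bound the loss of observability caused by a speed limit on a finite-dimensional space of trajectories. Critical speeds also occur in the search for evaders of bounded speed \citep{FB}. Here the hidden object is a density constrained only by pointwise bounds and by its action, so small portions of its mass may move very quickly.

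Several ingredients of the proofs come from other subjects. The first evasion strategy uses the divisible sandpile of \citet{LP}, a lattice form of partial balayage \citep{GS}. The second adapts the uncrossing argument with which \citet{BS} proved monotonicity in graph searching, and uses truncation in the manner of \citet{Maz}. Its logarithm comes from adding an isoperimetric inequality over dyadic scales. That idea is known from numberings of a square array \citep{MD} and from spanning trees of the grid \citep{AKPW}. We need a version for arbitrary subsets of positive density. The scan in Section~\ref{sec:sharp} follows the recursive order of a space-filling curve, modified so that neighboring subcubes overlap.

\section{Measure flows and mobile sensors}
\label{sec:setting}

Throughout, $\Omega=(0,1)^d$, the reference measure is Lebesgue measure, and the time interval is $[0,1]$. We write $L^2_0(\Omega)$ for the square-integrable functions of mean zero. Unless stated otherwise, constants $c,C$ depend only on $d$ and may change from line to line.

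\subsection{The transport action}

\begin{definition}[Flows and their action]
A \emph{flow} is a path $h:[0,1]\to L^2_0(\Omega)$ whose density $w(t)=e^{h(t)}/\int_\Omega e^{h(t)}$ belongs to $H^1(0,1;L^2(\Omega))$ and lies between two positive constants. We put $\rho_t=w(t)\,\d x$. The flow is \emph{smooth} if $w\in C^\infty([0,1]\times\overline\Omega)$. Its \emph{canonical velocity} $\nabla\psi$ is determined for a.e.\ $t$ by
\begin{equation}\label{eq:neumann}
\int_\Omega w\,\nabla\psi\cdot\nabla\eta=\int_\Omega\eta\,\partial_tw\qquad\forall\eta\in H^1(\Omega),
\end{equation}
and its \emph{action} is $\mathcal A[h]=\int_0^1\int_\Omega|\nabla\psi|^2w$.
\end{definition}

Since $\partial_tw=w(\dot h-\mathbb E_{\rho_t}\dot h)$, the inner integral is the form $\mathfrak g_h(\dot h,\dot h)$ of \citet{MdH}. For functions of mean zero, and for paths of such functions, we set
\[
\|\zeta\|_{-1}:=\sup\Bigl\{\int_\Omega\eta\zeta:\ \eta\in H^1(\Omega),\ \|\nabla\eta\|_{L^2}\le1\Bigr\},
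\qquad
\|\zeta\|_*^2:=\int_0^1\|\zeta(t)\|_{-1}^2\,\d t .
\]

\begin{lemma}[Standard comparisons]\label{lem:compare}
If two flows have densities $w,w'$ with values in $[w_-,w_+]\subset(0,\infty)$, then
\[
w_+^{-1}\|\partial_tw\|_*^2\le\mathcal A[h]\le w_-^{-1}\|\partial_tw\|_*^2,
\]
and, for every $t$ and every $1$-Lipschitz $f$,
\[
\int_\Omega f\,\bigl(w(t)-w'(t)\bigr)\le W_2(\rho_t,\rho_t')\le w_-^{-1/2}\|w(t)-w'(t)\|_{-1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:neumann}, $\int|\nabla\psi|^2w$ is the supremum of $(\int\eta\,\partial_tw)^2$ over $\int|\nabla\eta|^2w\le1$, which gives the first claim. The lower bound on $W_2$ follows from $W_1\le W_2$. For the upper bound, solve $-\Delta\varphi=w'(t)-w(t)$ with Neumann conditions. Then use the segment from $w(t)$ to $w'(t)$, with momentum $\nabla\varphi$, as a competitor in the Benamou--Brenier formula.
\end{proof}

\subsection{Speed-limited sensors}

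Fix a nonnegative $\kappa_0\in C_c^\infty(B(0,1))$ of integral one, and let $\kappa_\delta=\delta^{-d}\kappa_0(\cdot/\delta)$. We always assume $0<\delta\le1/4$, $r\ge1$, $r\delta^d\le1$ and $v>0$.

\begin{definition}[Trajectories, data and footprint]
Let $\mathcal Y(r,\delta,v)$ be the set of $y=(y_1,\dots,y_r)$ in which each $y_j$ is a $v$-Lipschitz map from $[0,1]$ to $K_\delta:=[\delta,1-\delta]^d$. For $y\in\mathcal Y(r,\delta,v)$ put
\[
(\mathcal O^y\zeta)_j(t):=\int_\Omega\kappa_\delta\bigl(x-y_j(t)\bigr)\zeta(t,x)\,\d x,
\qquad
\mathcal F_y:=\bigl\{(t,x):\min_j|x-y_j(t)|\le\delta\bigr\}.
\]
The \emph{data} of a flow are $\mathcal O^yw$, and $\mathcal F_y$ is the \emph{footprint} of the sensors.
\end{definition}

Flows whose densities agree on $\mathcal F_y$ have the same data for every kernel. At the uniform flow $h=0$, the joint transport--observability form is
\begin{equation}\label{eq:joint}
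Q_y[0](\zeta,\zeta)=\|\mathcal O^y\zeta\|_{L^2(0,1;\R^r)}^2+\|\partial_t\zeta\|_*^2 .
\end{equation}

\section{Evasion on a lattice}
\label{sec:lattice}

Let $\T=(\Z/N\Z)^d$ with $N\ge3$, equipped with counting measure and the graph distance. Write $\nabla_if(x)=f(x+e_i)-f(x)$, and set
\[
\nabla^*J(x)=\sum_{i=1}^d\bigl(J_i(x-e_i)-J_i(x)\bigr),
\qquad
\Lap f(x)=\nabla^*\nabla f(x)=\sum_{x'\sim x}\bigl(f(x)-f(x')\bigr).
\]
In this section $\varepsilon\in(0,1)$, and $V_1,\dots,V_M\subset\T$, with $M\ge2$, are the sets searched at successive steps.

\begin{definition}[Evasion]
An \emph{$\varepsilon$-evasion of cost $B$} consists of functions $p_1,\dots,p_M:\T\to[0,1]$ and $J_1,\dots,J_{M-1}:\T\to\R^d$ such that
\[
p_k=0\ \text{on }V_k,\qquad
\sum_xp_k(x)\ge(1-\varepsilon)N^d,\qquad
p_{k+1}-p_k=\nabla^*J_k,\qquad
\sum_k\|J_k\|^2\le B^2 .
\]
\end{definition}

\subsection{Holes that travel with the sensors}

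The first strategy keeps a hole in the density around each sensor. For well-separated sensors this costs $O(1)$ per sensor and per step. The difficulty is that sensors may pile up and separate again, so that the volume of the hole cannot simply follow the footprint. We give each sensor a fixed volume and let any excess spread as a divisible sandpile.

\begin{lemma}[Divisible sandpile; see \citealp{LP}]\label{lem:sandpile}
Let $\mu:\T\to[0,\infty)$ satisfy $\sum\mu\le N^d$. There is a least function $u_\mu\ge0$ such that $\sigma_\mu:=\mu-\Lap u_\mu\le1$. Moreover:
\begin{enumerate}
\item[(i)] $\sigma_\mu=1$ on $\{u_\mu>0\}$, $\ \sigma_\mu\ge\min\{\mu,1\}$, and $\sum\sigma_\mu=\sum\mu$;
\item[(ii)] the map $\mu\mapsto u_\mu$ is nondecreasing and commutes with translations;
\item[(iii)] if $f\ge0$ on $\T$ and $\Lap f\le0$ on $\{u_\mu>0\}$, then $\langle f,\mu\rangle\le\sum f$.
\end{enumerate}
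\end{lemma}

\begin{proof}
A feasible $u$ is obtained by solving $\Lap u=\mu-N^{-d}\sum\mu$ and adding a constant. The constraint reads $2d\,u(x)\ge\mu(x)-1+\sum_{x'\sim x}u(x')$, so the pointwise infimum of all feasible functions is feasible. If $u_\mu(x)>0$ and $\sigma_\mu(x)<1$, one could lower $u_\mu(x)$. If $u_\mu(x)=0$, then $\Lap u_\mu(x)\le0$ and $\sigma_\mu(x)\ge\mu(x)$. Since also $\sum\Lap u_\mu=0$, this proves (i). Part (ii) is immediate from the definition. Finally $\langle f,\mu\rangle=\langle f,\sigma_\mu\rangle+\langle\Lap f,u_\mu\rangle\le\sum f$.
\end{proof}

\begin{proposition}[Evasion of sensors with bounded steps]\label{prop:holes}
For every $R\ge1$ there is $C_R$, depending only on $d$ and $R$, with the following property. Suppose that $V_k$ lies in the union of the balls of radius $R$ about points $z_{1,k},\dots,z_{r,k}$, that $\dist(z_{j,k},z_{j,k+1})\le R$ for all $j,k$, and that $C_Rr\le\varepsilon N^d$. Then there is an $\varepsilon$-evasion of cost $C_R\sqrt{rM}$.
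\end{proposition}

\begin{proof}
Constants in this proof depend on $d$ and $R$. Let $m_z(x)=e^{R-\dist(x,z)}$ and $\mu_k=\sum_jm_{z_{j,k}}$. Then $\mu_k\ge1$ on $V_k$, and $\sum\mu_k$ is independent of $k$ and at most $Cr\le\varepsilon N^d$. Let $u_k,\sigma_k$ be given by Lemma~\ref{lem:sandpile}, and put $p_k=1-\sigma_k$. These functions have the required range, zeros and mass.

Fix $k<M$, solve $\Lap\varphi=\sigma_{k+1}-\sigma_k$, and take $J_k=-\nabla\varphi$. It suffices to prove $\|\nabla\varphi\|^2\le Cr$.

\medskip\noindent
\emph{Step 1: comparison with the motion of $\mu_k$.}
We have $m_{z+e_i}-m_z=\nabla^*(m_ze_i)$. Adding these identities along shortest paths from $z_{j,k}$ to $z_{j,k+1}$ gives $\mu_{k+1}-\mu_k=\nabla^*\tilde J$ with $|\tilde J_i|\le Re^R\mu_k$. By Lemma~\ref{lem:sandpile}(i),
\[
\langle\sigma_{k+1}-\sigma_k,u_{k+1}-u_k\rangle=\langle1-\sigma_k,u_{k+1}\rangle+\langle1-\sigma_{k+1},u_k\rangle\ge0 .
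\]
Consequently
\begin{equation}\label{eq:holes}
\|\nabla\varphi\|^2
=\langle\varphi,\mu_{k+1}-\mu_k\rangle-\langle\Lap\varphi,u_{k+1}-u_k\rangle
\le\langle\nabla\varphi,\tilde J\rangle
\le C\sum_i\langle|\nabla_i\varphi|,\mu_k\rangle .
\end{equation}

\medskip\noindent
\emph{Step 2: removal of the weight $\mu_k$.}
Let $\tilde\mu=e^{-R-1}\mu_k$. Both $\tilde\mu$ and $\tilde\mu(\cdot-e_i)$ are at most $\min\{\mu_k,\mu_{k+1}\}$. Suppose that $u_{\tilde\mu}(x)>0$. By Lemma~\ref{lem:sandpile}(ii), $u_k$ and $u_{k+1}$ are positive at $x$ and at $x+e_i$, so $\Lap\varphi$ vanishes at both points. Thus $\Lap\nabla_i\varphi(x)=0$. Since $\Lap(f^2)\le2f\Lap f$ for every $f$, Lemma~\ref{lem:sandpile}(iii) applies to $|\nabla_i\varphi|^2$ and yields
\[
\langle|\nabla_i\varphi|^2,\tilde\mu\rangle\le\|\nabla_i\varphi\|^2 .
\]
By Cauchy--Schwarz, the right side of \eqref{eq:holes} is therefore at most $C\sqrt r\,\|\nabla\varphi\|$.
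\end{proof}

\subsection{Evasion at all scales}

The second strategy assumes only that $|V_k|\le q$, and is obtained by duality. In this subsection $d\ge2$ and $1\le q\le(\varepsilon N/8)^d$. Put
\begin{equation}\label{eq:S}
S:=\sum_{\substack{s\in\{1,2,4,\dots\}\\ qs\le(\varepsilon N/8)^d}}s^{1/2}(qs)^{-1/d}.
\end{equation}
When $d=2$ all terms of this sum are equal, which is the source of the logarithm. For a sequence $U=(U_k)$ of functions on $\T$, let $E(U):=\sum_{k=1}^{M-1}\|\nabla U_k\|^2$.

\begin{lemma}[Energy of a gradual switch]\label{lem:switch}
Let $A\subset\T$ satisfy $|A|\ge\varepsilon N^d/4$, and let $\theta:A\to\{1,\dots,M\}$ take each value at most $q$ times. Suppose that $U_k(x)=\one_{\{k\ge\theta(x)\}}$ for $x\in A$, the values outside $A$ being arbitrary. Then
\[
E(U)\ge(\varepsilon S/56)^2N^d .
\]
\end{lemma}

\begin{proof}
Identify $\T$ with $\{1,\dots,N\}^d$, which has $dN^{d-1}$ axis-parallel lines. Let $\mathcal P$ be the set of pairs $\{x,x'\}$ of consecutive points of $A$ on such a line. For each pair, $|\theta(x)-\theta(x')|=\sum_{k=1}^{M-1}|U_k(x)-U_k(x')|^2$, and the segments joining different pairs share no edge. The triangle inequality in $\ell^2$, followed by Cauchy--Schwarz, gives
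\begin{equation}\label{eq:Y}
Y:=\sum_{\mathcal P}|\theta(x)-\theta(x')|^{1/2}
\le\sum_{x,i}\Bigl(\sum_k|\nabla_iU_k(x)|^2\Bigr)^{1/2}
\le\bigl(dN^dE(U)\bigr)^{1/2}.
\end{equation}

Fix a scale $s$ occurring in \eqref{eq:S}. Partition $\Z$ into intervals $I$ of $s$ integers, with a uniformly random offset, and let $A_I=\theta^{-1}(I)$. Then $|A_I|\le qs$. The inequality of \citet{LW} says that the product of the cardinalities of the $d$ projections of a finite set $X\subset\Z^d$ onto the coordinate hyperplanes is at least $|X|^{d-1}$. By the arithmetic--geometric mean inequality, $A_I$ therefore meets at least $d|A_I|^{1-1/d}\ge d|A_I|(qs)^{-1/d}$ lines.

On the other hand, the number of sets $A_I$ meeting a given line is at most one plus the number of pairs on that line which the partition separates. Summing and taking expectations, we obtain
\[
d|A|(qs)^{-1/d}\le dN^{d-1}+\sum_{\mathcal P}\min\Bigl\{1,\frac{|\theta(x)-\theta(x')|}s\Bigr\}.
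\]
Since $N^{d-1}\le(\varepsilon N^d/8)(qs)^{-1/d}$, the last sum is at least $(d\varepsilon N^d/8)(qs)^{-1/d}$. Multiply by $s^{1/2}$ and add over the scales. For every $a\ge0$,
\[
\sum_{s\in\{1,2,4,\dots\}}s^{1/2}\min\{1,a/s\}\le\frac{2\sqrt a}{1-2^{-1/2}}\le7\sqrt a .
\]
Hence $7Y\ge d\varepsilon N^dS/8$, and \eqref{eq:Y} completes the proof.
\end{proof}

\begin{proposition}[Evasion of an arbitrary search]\label{prop:scales}
If $|V_k|\le q$ for all $k$, then there is an $\varepsilon$-evasion of cost
\[
B=\frac{256\sqrt{qM}}{\varepsilon^2S}.
\]
\end{proposition}

\begin{proof}
Suppose that there is none.

\medskip\noindent
\emph{Step 1: duality.}
Consider the compact convex set of all $(p,J)$ with $0\le p_k\le\one_{\T\setminus V_k}$ and $\sum_k\|J_k\|^2\le B^2$. For functions $G_1,\dots,G_{M-1}$ on $\T$, with $G_0:=0$ and $G_M:=1$, we have
\[
\langle1,p_M\rangle-\sum_{k=1}^{M-1}\langle G_k,p_{k+1}-p_k-\nabla^*J_k\rangle
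=\sum_{k=1}^M\langle G_k-G_{k-1},p_k\rangle+\sum_{k=1}^{M-1}\langle\nabla G_k,J_k\rangle .
\]
The infimum over $G$ is the common mass of the $p_k$ if the equations $p_{k+1}-p_k=\nabla^*J_k$ hold, and is $-\infty$ otherwise. Its maximum over $(p,J)$ is thus less than $(1-\varepsilon)N^d$. The expression is affine in $G$ and in $(p,J)$, so the minimax theorem provides $G$ with
\[
\Psi(G)+B\,E(G)^{1/2}<(1-\varepsilon)N^d,
\qquad
\Psi(G):=\sum_{k=1}^M\sum_{x\notin V_k}\bigl(G_k(x)-G_{k-1}(x)\bigr)_+ .
\]
Truncating the values of $G$ to $[0,1]$ increases neither $\Psi$ nor $E$.

\medskip\noindent
\emph{Step 2: reduction to a monotone sequence.}
Among all $[0,1]$-valued sequences with $G_0=0$, $G_M=1$ and $\Psi(G)\le(1-\varepsilon)N^d$, choose one that minimizes $E(G)$ and, subject to that, $\sum_{k,x}G_k(x)$. By Step~1,
\begin{equation}\label{eq:small}
B^2E(G)<N^{2d}.
\end{equation}
Let $2\le k\le M-1$. Replacing $G_k$ by $G_{k-1}\vee G_k$ does not increase $\Psi$, so $\|\nabla(G_{k-1}\vee G_k)\|\ge\|\nabla G_k\|$. The inequality
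\[
\|\nabla(f\vee g)\|^2+\|\nabla(f\wedge g)\|^2\le\|\nabla f\|^2+\|\nabla g\|^2
\]
holds edge by edge, and now gives $\|\nabla(G_{k-1}\wedge G_k)\|\le\|\nabla G_{k-1}\|$. Therefore replacing $G_{k-1}$ by $G_{k-1}\wedge G_k$, with $G_k$ left unchanged, increases neither $E$ nor $\Psi$. The second minimality property forces $G_{k-1}\le G_k$. This inequality is automatic for $k=1$ and $k=M$.

\medskip\noindent
\emph{Step 3: slicing.}
At each site the increments of $G$ are nonnegative and add up to one. Hence
\[
\varepsilon N^d\le\sum_k\sum_{x\in V_k}\bigl(G_k(x)-G_{k-1}(x)\bigr)\le qM .
\]
Let $n=\lceil4qM/(\varepsilon N^d)\rceil$, so that $n\le5qM/(\varepsilon N^d)$. For $1\le l\le n$, let $A_l$ be the set of sites $x$ for which some $k$ satisfies
\[
x\in V_k,\qquad G_{k-1}(x)\le\frac{l-1}n,\qquad G_k(x)\ge\frac ln .
\]
This $k=:\theta_l(x)$ is unique, and $\theta_l$ takes each value at most $q$ times. A subinterval of $[0,1]$ of length $a$ contains at least $na-2$ of the intervals $[(l-1)/n,l/n]$. Therefore
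\[
\sum_l|A_l|\ge n\varepsilon N^d-2qM\ge n\varepsilon N^d/2,
\]
and at least $\varepsilon n/4$ indices $l$ satisfy $|A_l|\ge\varepsilon N^d/4$.

Put $U^l_k=\min\{1,(nG_k-l+1)_+\}$. By monotonicity, $U_k^l(x)=\one_{\{k\ge\theta_l(x)\}}$ on $A_l$. Also $\sum_l|\nabla_iU^l_k|=n|\nabla_iG_k|$ pointwise, so $\sum_lE(U^l)\le n^2E(G)$. Lemma~\ref{lem:switch} gives
\[
E(G)\ge\frac{\varepsilon}{4n}\Bigl(\frac{\varepsilon S}{56}\Bigr)^2N^d
\ge\frac{\varepsilon^4S^2N^{2d}}{62720\,qM}.
\]
Since $256^2>62720$, this contradicts \eqref{eq:small}.
\end{proof}

\section{Invisible perturbations of measure flows}
\label{sec:invisible}

We now transfer both strategies to the continuum. A lattice site becomes a cell of size about $\delta$, and a step becomes the time a sensor needs to travel the distance $\delta$.

\subsection{A cloak for arbitrary trajectories}

\begin{theorem}[Transport cost of a cloak]\label{thm:cloak}
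For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $d$ and $\varepsilon$, with the following property. If $r\delta^d\le c_\varepsilon$ and $y\in\mathcal Y(r,\delta,v)$, then there are smooth maps $p:[0,1]\times\overline\Omega\to[0,1]$ and $J:[0,1]\times\overline\Omega\to\R^d$ such that
\[
p=0\ \text{on }\mathcal F_y,\qquad
\sup_t\int_\Omega\bigl(1-p(t)\bigr)\le\varepsilon,\qquad
\partial_tp+\dv J=0,\qquad
\|J\|_{L^2((0,1)\times\Omega)}\le C_\varepsilon\frac v{v_*}.
\]
\end{theorem}

\begin{proof}
If $v\le\delta$, take $J=0$ and a time-independent $p$ that vanishes on the balls $B(y_j(0),2\delta)$ and equals one outside the balls $B(y_j(0),3\delta)$. From now on let $v>\delta$.

\medskip\noindent
\emph{Step 1: discretization.}
Regard $\Omega$ as a subset of $\R^d/\Z^d$, and divide this torus into cells of side $1/N$, where $N=\lceil1/\delta\rceil$. The cells are indexed by $\T$. Put
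\[
\Delta t=\delta/v,\qquad M=\lceil1/\Delta t\rceil+3\le5/\Delta t,\qquad t_k=(k-2)\Delta t,
\]
so that $[t_1,t_M]\supset[-\Delta t,1+\Delta t]$. Extend $y$ by constants outside $[0,1]$. Let $z_{j,k}$ be the cell containing $y_j(t_k)$, and let $V_k$ consist of the cells that meet some ball $B(y_j(t_k),4\delta)$. Then $|V_k|\le q:=Cr$. If $c_\varepsilon$ is small, Proposition~\ref{prop:holes} applies with $R$ depending only on $d$, and Proposition~\ref{prop:scales} applies when $d\ge2$.

\medskip\noindent
\emph{Step 2: from an evasion to a cloak.}
Take an $\varepsilon$-evasion of cost $B$. Let $p(t_k)$ equal $p_k(x)$ on cell $x$, and interpolate linearly in time. For $t\in(t_k,t_{k+1})$, let the $i$th component of $J$ on cell $x$ be affine in the $i$th coordinate, with the values
\[
\frac{J_{k,i}(x-e_i)}{N\Delta t}\qquad\text{and}\qquad\frac{J_{k,i}(x)}{N\Delta t}
\]
on the lower and upper faces. Normal components are continuous across faces, and $\dv J=-\nabla^*J_k/\Delta t=-\partial_tp$. Moreover
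\begin{equation}\label{eq:transfer}
\|J\|_{L^2}^2\le\frac{B^2}{N^{d+2}\Delta t}\le\frac{\delta^{d+2}B^2}{\Delta t}.
\end{equation}
Convolve $p$ and $J$ with a smooth probability density supported in $\{|t|<\Delta t,\ |x|<\delta\}$, and restrict to $t\in[0,1]$. This preserves the equation, the range and mass of $p$, and \eqref{eq:transfer}. The new value $p(t,x)$ involves $p_k$ only for $|t-t_k|<2\Delta t$, and only at points $x'$ with $|x-x'|<\delta$. If $|x-y_j(t)|\le\delta$, these points satisfy $|x'-y_j(t_k)|<4\delta$. Hence $p=0$ on $\mathcal F_y$.

\medskip\noindent
\emph{Step 3: the two costs.}
Proposition~\ref{prop:holes} and \eqref{eq:transfer} give a cloak with
\begin{equation}\label{eq:cost1}
\|J\|_{L^2}\le Cv\sqrt{r\delta^d}.
\end{equation}
If $d=1$, or if $d=2$ and $r>1/\delta$, the first term of \eqref{eq:vstar} is the larger one, and \eqref{eq:cost1} proves the theorem.

If $d\ge3$, the largest scale in \eqref{eq:S} gives $S\ge(2q)^{-1/2}(\varepsilon N/8)^{d/2-1}$. If $d=2$ and $r\le1/\delta$, then
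\[
S\ge q^{-1/2}\log_2\frac{(\varepsilon N/8)^2}q\ge\frac12q^{-1/2}\log\frac1\delta,
\]
provided that $c_\varepsilon$, and hence $\delta$, is small. In both cases Proposition~\ref{prop:scales} gives $B\le C_\varepsilon r\sqrt M\,\delta^{d/2-1}/\Lambda$. By \eqref{eq:transfer} there is then a cloak with
\begin{equation}\label{eq:cost2}
\|J\|_{L^2}\le C_\varepsilon\,v\,r\delta^{d-1}/\Lambda .
\end{equation}
The better of \eqref{eq:cost1} and \eqref{eq:cost2} is the asserted bound.
\end{proof}

\subsection{Impersonation below the critical speed}

Multiplication by the cloak makes any perturbation invisible. A cutoff at the boundary and a small correction of the mean keep it compatible with conservation of mass.

\begin{lemma}[Cloaking a perturbation]\label{lem:hide}
Let $0<\varepsilon\le1/4$, $r\delta^d\le c_\varepsilon$ and $y\in\mathcal Y(r,\delta,v)$. Let $f\in C^\infty([0,1]\times\overline\Omega)$ have mean zero at each time. Then there is a smooth function
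\[
\zeta(t,x)=P(t,x)\bigl(f(t,x)-a(t)\bigr),
\qquad 0\le P\le1,\quad\int_\Omega\bigl(1-P(t)\bigr)\le2\varepsilon,\quad|a|\le4\varepsilon\|f\|_\infty,
\]
which has mean zero at each time, vanishes on $\mathcal F_y$, and satisfies
\[
\|\partial_t(\zeta-f)\|_*\le\Bigl(C\sqrt\varepsilon+C_\varepsilon'\frac v{v_*}\Bigr)\|f\|_{C^1}.
\]
Here $C_\varepsilon'$ depends only on $d$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega;[0,1])$ with $\int_\Omega(1-\chi)\le\varepsilon$. Take $p,J$ from Theorem~\ref{thm:cloak}, and put
\[
P=\chi p,\qquad a=\frac{\int_\Omega Pf}{\int_\Omega P}=-\frac{\int_\Omega(1-P)f}{\int_\Omega P}.
\]
Since $\int_\Omega P\ge1/2$, only the last estimate needs proof. We have
\[
\partial_t(\zeta-f)=-(1-P)\,\partial_tf-\dot aP-\chi(f-a)\dv J .
\]
Fix $t$ and test against $\eta$ with $\|\nabla\eta\|_{L^2}\le1$. The left side has mean zero, so we may add a constant to $\eta$ and assume $\int P\eta=0$. The mean $\bar\eta$ then satisfies $|\bar\eta|\le2\|\eta-\bar\eta\|_{L^2}$, and the Poincar\'e inequality gives $\|\eta\|_{H^1}\le C$. The term containing $\dot a$ drops out, and
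\[
\int_\Omega\eta\,\partial_t(\zeta-f)
=-\int_\Omega(1-P)\eta\,\partial_tf+\int_\Omega J\cdot\nabla\bigl(\chi(f-a)\eta\bigr)
\le C\bigl(\sqrt\varepsilon+\|\chi\|_{C^1}\|J(t)\|_{L^2}\bigr)\|f\|_{C^1}.
\]
Take the supremum over $\eta$ and then the $L^2$ norm in time.
\end{proof}

\begin{theorem}[Any flow can impersonate any other]\label{thm:impersonation}
Let $h^\dagger$ and $h$ be smooth flows whose densities $w^\dagger,w$ take values in an open interval $(w_-,w_+)$, where $0<w_-<w_+<\infty$. Suppose that
\[
r_n\delta_n^d\to0,\qquad v_n/v_*(r_n,\delta_n)\to0,
\]
and let $y^n\in\mathcal Y(r_n,\delta_n,v_n)$ be arbitrary. Then for all large $n$ there are smooth flows $h_n$, with densities $w_n$ taking values in $(w_-,w_+)$, such that:
\begin{enumerate}
\item[(i)] $w_n=w^\dagger$ on $\mathcal F_{y^n}$, so that $h_n$ and $h^\dagger$ have identical data;
\item[(ii)] $w_n\to w$ and $h_n\to h$ in $C([0,1];L^2(\Omega))$;
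\item[(iii)] the canonical velocity of $h_n$ converges to that of $h$ in $L^2((0,1)\times\Omega)$, and $\mathcal A[h_n]\to\mathcal A[h]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\varepsilon_n\to0$ so slowly that $r_n\delta_n^d\le c_{\varepsilon_n}$ for large $n$ and $C'_{\varepsilon_n}v_n/v_*(r_n,\delta_n)\to0$. Apply Lemma~\ref{lem:hide} to $f=w-w^\dagger$ and set
\[
w_n:=w^\dagger+\zeta_n=(1-P_n)w^\dagger+P_nw-a_nP_n .
\]
This function has mass one and satisfies (i). Since $a_n\to0$ uniformly, it takes values in $(w_-,w_+)$ for large $n$. The bound $|w_n-w|\le(1-P_n)|f|+|a_n|$ proves (ii), because the logarithm is Lipschitz on $[w_-,w_+]$.

The lemma also gives $\|\partial_t(w_n-w)\|_*\to0$. Subtract the equations \eqref{eq:neumann} for the potentials $\psi_n$ and $\psi$, and test with $\psi_n-\psi$. With $L^2$ norms taken over space and time, we obtain
\[
w_-\|\nabla\psi_n-\nabla\psi\|_{L^2}\le\|\partial_t(w_n-w)\|_*+\|(w_n-w)\nabla\psi\|_{L^2}.
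\]
The last term tends to zero because $w_n-w$ is bounded and tends to zero in measure. Thus the velocities converge, and so does $\mathcal A[h_n]=\int_0^1\int_\Omega\psi_n\,\partial_tw_n$.
\end{proof}

\begin{remark}[Consequences for the joint form and for regularization]
Let $f$ be a smooth time-independent function of mean zero. In the regime of Theorem~\ref{thm:impersonation}, Lemma~\ref{lem:hide} and \eqref{eq:joint} give uniformly bounded $\zeta_n$ with
\[
\zeta_n\to f\ \text{in }C([0,1];L^2(\Omega)),\qquad Q_{y^n}[0](\zeta_n,\zeta_n)\to0 .
\]
So the joint form degenerates near every fixed mode, and not only along oscillatory sequences. Likewise, consider the data misfit plus any fixed multiple of $\mathcal A$, with noiseless data from a smooth flow. Its infimum tends to zero, and every smooth stationary flow is a limit of flows along which it tends to zero.
\end{remark}

\section{Sharpness of the critical speed}
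\label{sec:sharp}

The dual variable in Proposition~\ref{prop:scales} is a profile that rises from $0$ to $1$ at the searched sites. A good scan should admit such a profile with small Dirichlet energy. We construct one and deduce that the cost in Theorem~\ref{thm:cloak} cannot be improved.

\subsection{An overlapping hierarchical scan}

Let $\Lat=\{1,\dots,N\}^d$. Differences $\nabla_i$ are now taken only along edges of $\Lat$. Put $\Lambda_N=\log N$ if $d=2$, and $\Lambda_N=1$ otherwise.

\begin{lemma}[A scan with small energy]\label{lem:scan}
Let $N\ge3$ and $1\le r\le N^d$. There are an integer $M\le CN^d/r$, points $z_j(k)\in\Z^d$ for $1\le j\le r$ and $k\in\Z/M\Z$, functions $0=\Phi_0\le\Phi_1\le\dots\le\Phi_M=1$ on $\Lat$, and a function $W\ge0$ on $\{1,\dots,N-1\}$ such that:
\begin{enumerate}
\item[(i)] $|z_j(k+1)-z_j(k)|_\infty\le1$;
\item[(ii)] $\Phi_k-\Phi_{k-1}$ is supported in $\{z_1(k),\dots,z_r(k)\}$;
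\item[(iii)] for every edge $(z,z+e_i)$ of $\Lat$, with $z^i$ denoting the $i$th coordinate of $z$,
\[
\sum_k|\nabla_i\Phi_k(z)|^2\le W(z^i),
\qquad\text{and}\qquad
\frac1N\sum_nW(n)\le C\Bigl(1+\frac{N^{d-2}\Lambda_N^2}r\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Sensors that are not used below stay at rest.

Suppose first that $r\ge N^{d-1}$, as is always the case for $d=1$. Form $m=\lfloor r/N^{d-1}\rfloor$ walls of $N^{d-1}$ sensors, and let $b=\lceil N/m\rceil$. At step $k\le b$, wall $l$ occupies the layer $z^1=(l-1)b+k$. The walls then retrace their steps, so $M=2b\le8N^d/r$. Let $\Phi_k$ be the indicator of the sites visited up to step $k$. Then (iii) holds with $W(n)=b$ when $b$ divides $n$, and $W(n)=1$ otherwise.

Now let $d\ge2$ and $r<N^{d-1}$. Put $b=\lfloor r^{1/(d-1)}\rfloor<N$, so that $b^{d-1}\le r\le(2b)^{d-1}$. Let $H$ be the least integer with $2^Hb\ge2N$. Then $H\ge2$ and $2^Hb<4N$.

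\medskip\noindent
\emph{Step 1: a tree of overlapping cubes.}
For $1\le g\le H$ define
\[
\eta_g=\begin{cases}1/(2H),&d=2,\\ \frac18(3/4)^{H-g},&d\ge3,\end{cases}
\qquad
\omega_g=\eta_g2^gb,\qquad L_0=b,\qquad L_g=2L_{g-1}-\lfloor\omega_g\rfloor .
\]
We have $\eta_g\le1/4$, $\sum_g\eta_g\le1/2$ and $\omega_{g+1}\ge2\omega_g$. By induction,
\[
2^gb\Bigl(1-\sum_{g'\le g}\eta_{g'}\Bigr)\le L_g\le2^gb .
\]
In particular $\omega_g<L_{g-1}$ and $L_H\ge N$.

An interval $I$ of height $g$ consists of $L_g$ consecutive integers. For $g\ge1$, its children $I^0$ and $I^1$ are its first and last $L_{g-1}$ elements. Let $\chi_I^0$ equal one on $I\setminus I^1$, equal zero on $I\setminus I^0$, and interpolate linearly between these two sets. Let $\chi_I^1=1-\chi_I^0$. Put $s_I(n)=|\chi_I^0(n+1)-\chi_I^0(n)|$ if $n,n+1\in I$, and $s_I(n)=0$ otherwise. Then
\[
s_I\le1/\omega_g,\qquad\sum_ns_I(n)=1 .
\]
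Starting from the root $\{1,\dots,L_H\}$ we obtain a binary tree with $2^{H-g}$ nodes of height $g$.

A cube $Q=I_1\times\dots\times I_d$ of height $g$ is a product of $d$ such nodes. For $g\ge1$ its children are $Q^{\mathbf c}=\prod_iI_i^{c_i}$, $\mathbf c\in\{0,1\}^d$. The functions $\chi_Q^{\mathbf c}(z)=\prod_i\chi_{I_i}^{c_i}(z^i)$ are supported in the children and sum to one on $Q$. Define weights by $\psi_{\rm root}=1$ and $\psi_{Q^{\mathbf c}}=\psi_Q\chi_Q^{\mathbf c}$, extended by zero. At each height the weights sum to one on the root cube, which contains $\Lat$.

\medskip\noindent
\emph{Step 2: the scan.}
Use one rigid wall of $b^{d-1}$ sensors. It scans a leaf layer by layer in $b$ steps. It scans a cube of height $g\ge1$ by scanning the children in turn, with at most $L_g$ steps of travel between consecutive children. A cube is \emph{active} from the first to the last step of its scan. The maximal number $T_g$ of such steps at height $g$ satisfies $T_0=b$ and $T_g\le2^d(T_{g-1}+2^gb)$. As $d\ge2$, it follows that
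\[
T_g\le C2^{dg}b .
\]
Finally the wall returns to its starting position. Thus $M\le T_H+L_H\le CN^d/r$, and (i) holds.

At each step, define a profile $\Phi^Q:Q\to[0,1]$ for every active cube. For a leaf it is the indicator of the layers visited so far in the scan of that leaf. Otherwise $\Phi^Q=\sum_{\mathbf c}\chi_Q^{\mathbf c}\phi_{\mathbf c}$, where $\phi_{\mathbf c}$ is $1$, $\Phi^{Q^{\mathbf c}}$ or $0$ according as the child is finished, active or not yet begun. Let $\Phi_k$ be the restriction to $\Lat$ of the profile of the root at step $k$, and let $\Phi_k=1$ during the return. The increment $\Phi_k-\Phi_{k-1}$ is zero during travel. At all other steps it is the weight of the active leaf times the indicator of the current layer. This gives monotonicity and (ii).

\medskip\noindent
\emph{Step 3: the energy.}
Fix an edge $(z,z+e_i)$, and let $Q=\prod_lI_l$ be an active cube of positive height containing it. The positive parts of the numbers $\nabla_i\chi_Q^{\mathbf c}(z)$ sum to $s_{I_i}(z^i)$, and so do the negative parts. Since $0\le\phi_{\mathbf c}\le1$, the product rule gives
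\[
|\nabla_i\Phi^Q(z)|\le s_{I_i}(z^i)+\chi_Q^{\mathbf c}(z)\,|\nabla_i\Phi^{Q^{\mathbf c}}(z)| .
\]
The last term is present only if some child $Q^{\mathbf c}$ is active and contains the edge. Indeed, if the active child contains just one endpoint, we may give $\phi_{\mathbf c}$ the same value at the other endpoint without changing $\Phi^Q$.

Iteration yields $|\nabla_i\Phi_k(z)|\le\sum_{g=0}^HX_g$. Here $X_g=0$ unless an active cube $Q$ of height $g$ contains the edge, and in that case
\[
X_0=\psi_Q(z)|\nabla_i\Phi^Q(z)|\le1,
\qquad
X_g=\psi_Q(z)s_{I_i}(z^i)\le1/\omega_g\quad(g\ge1).
\]
Because $\sum_{g'\ge g}1/\omega_{g'}\le2/\omega_g$,
\[
|\nabla_i\Phi_k(z)|^2\le2X_0^2+4\sum_{g\ge1}X_g\sum_{g'\ge g}X_{g'}\le2X_0+8\sum_{g\ge1}\frac{X_g}{\omega_g}.
\]
Now sum over $k$. The profile of a leaf differs at the two ends of the edge during at most one step, so the terms $X_0$ add up to at most one. A cube of height $g$ is active for at most $T_g$ steps. Its weight is a product of one-dimensional weights, and in each direction these sum to one over the nodes of height $g$. Hence the first inequality of (iii) holds with
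\[
W(n)=2+8\sum_{g=1}^H\frac{T_g}{\omega_g}\sum_{I\text{ of height }g}s_I(n).
\]
This function satisfies
\[
\frac1N\sum_nW(n)\le2+\frac8N\sum_{g=1}^H\frac{T_g2^{H-g}}{\omega_g}\le2+\frac Cb\sum_{g=1}^H\frac{2^{(d-2)g}}{\eta_g}.
\]
The last sum equals $2H^2\le C\log^2N$ if $d=2$. It is at most $24\cdot2^{(d-2)H}\le C(N/b)^{d-2}$ if $d\ge3$. This proves (iii).
\end{proof}

\subsection{Ambient stability above the critical speed}

To place the scan in $\Omega$, we measure how well lattice translates of the kernel reproduce constants.

\begin{definition}[Tiling defect]
For $0<\beta\le1$, let
\[
\alpha(\beta):=\sup_{x\in\R^d}\Bigl|\beta^d\sum_{z\in\Z^d}\kappa_0(x-\beta z)-1\Bigr| .
\]
The kernel is \emph{tiling} if $\alpha(\beta)=0$ for some $\beta$.
\end{definition}

For every kernel, $\alpha(\beta)\to0$ as $\beta\to0$, by convergence of Riemann sums. To obtain a tiling kernel, take $\beta=1/(2\sqrt d)$ and convolve $\beta^{-d}\one_{[-\beta/2,\beta/2]^d}$ with any smooth probability density supported in $B(0,1/2)$.

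\begin{theorem}[Lower bound on the cost of hiding]\label{thm:stability}
Fix $\beta$ with $\alpha:=\alpha(\beta)\le1/2$. There are constants $C$, depending only on $d,\kappa_0,\beta$, and $C_d$, depending only on $d$, with the following property. If $v\ge Cv_*$, then there is $y\in\mathcal Y(r,\delta,v)$ such that every bounded $\zeta\in H^1(0,1;L^2_0(\Omega))$ satisfies
\begin{equation}\label{eq:stability}
\|\zeta\|_*\le\frac C{\sqrt r}\|\mathcal O^y\zeta\|_{L^2(0,1;\R^r)}+C\frac{v_*}v\|\partial_t\zeta\|_*+(C\delta+C_d\alpha)\|\zeta\|_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Constants $C$ in this proof depend on $d,\kappa_0,\beta$. Brackets denote the inner product of $L^2(\Omega)$.

\medskip\noindent
\emph{Step 1: the trajectories.}
Let $\ell=\beta\delta$, and let $\Lat$ be the set of $z\in\Z^d$ with $\ell z\in[-\delta,1+\delta]^d$. This is a lattice cube of side $N\in[1/\ell,2/\ell]$. In particular $r\le N^d$, and Lemma~\ref{lem:scan} applies after a translation. Since $\ell M\le C\delta^{1-d}/r\le Cv_*$, the integer $n_0=\lfloor v/(2\sqrt d\,\ell M)\rfloor$ is positive when $v/v_*$ is large enough. Put $\tau=1/n_0$ and $\Delta t=\tau/M$. Then
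\begin{equation}\label{eq:times}
\frac{2\sqrt d\,\ell}v\le\Delta t\le\frac{4\sqrt d\,\ell}v,
\qquad
\tau\le\frac C{r\delta^{d-1}v}.
\end{equation}
Run the scan $n_0$ times, with steps of duration $\Delta t$. During the first half of step $k$, sensor $j$ rests at the point of $K_\delta$ nearest to $\ell z_j(k)$. During the second half it moves at constant velocity to its next position. By \eqref{eq:times} its speed is at most $v$.

\medskip\noindent
\emph{Step 2: discretization of a test function.}
Set
\[
Z(x)=\sum_{z\in\Z^d}\ell^d\kappa_\delta(x-\ell z),\qquad
\pi_z(x)=\frac{\ell^d\kappa_\delta(x-\ell z)}{Z(x)},\qquad
\Pi u=\sum_{z\in\Lat}u(z)\pi_z .
\]
Then $|Z-1|\le\alpha$, $|\nabla\pi_z|\le C/\ell$, $\int_{\R^d}\pi_z=\ell^d$, and $\sum_{z\in\Lat}\pi_z=1$ on $\Omega$. For $x\in\Omega$ and a site $z_0\in\Lat$ with $\ell z_0$ nearest to $x$, we have $\nabla\Pi u(x)=\sum_z(u(z)-u(z_0))\nabla\pi_z(x)$. Only sites within bounded distance of $z_0$ contribute, and so
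\begin{equation}\label{eq:interp}
\|\nabla\Pi u\|_{L^2(\Omega)}^2\le C\ell^{d-2}\sum_{z,i}|\nabla_iu(z)|^2 .
\end{equation}

Let $f\in H^1(\Omega)$ have mean zero and $\|\nabla f\|_{L^2}\le1$. Extend it to $\R^d$ with $\|f\|_{H^1(\R^d)}\le C_d$, and let $\bar f(z)$ be its average over $\ell z+[0,\ell)^d$. Then
\begin{equation}\label{eq:fbar}
\ell^d\sum_z\bar f^2+\ell^{d-2}\sum_{z,i}|\nabla_i\bar f|^2\le C_d,
\qquad
\sup_{i,n}\ \ell^{d-1}\!\!\sum_{z:\,z^i=n}\!\bar f(z)^2\le C_d,
\qquad
\|f-\Pi\bar f\|_{L^2(\Omega)}\le C\delta .
\end{equation}
The first bound follows from Jensen's inequality and $\|f(\cdot+\ell e_i)-f\|_{L^2}\le\ell\|\partial_if\|_{L^2}$. The second follows from Jensen's inequality and the trace inequality on coordinate hyperplanes. The third follows from the Poincar\'e inequality on balls of radius $C\delta$.

Define $F_k=\Pi(\bar f\Phi_k)$, so that $F_0=0$, $F_M=\Pi\bar f$ and $\|\nabla F_M\|_{L^2}\le C$. The product rule, \eqref{eq:interp}, \eqref{eq:fbar} and Lemma~\ref{lem:scan}(iii) give
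\begin{equation}\label{eq:Fenergy}
\sum_{k=1}^M\|\nabla F_k\|_{L^2(\Omega)}^2
\le CM+C\ell^{d-2}\sum_{z,i}\bar f(z)^2W(z^i)
\le CM+\frac C{\delta^2}\Bigl(1+\frac{\delta^{2-d}\Lambda^2}r\Bigr).
\end{equation}

\medskip\noindent
\emph{Step 3: comparison of different times.}
We work on the first period $[0,\tau]$; the others are identical. By averaging, there is $o\in(0,\Delta t/2)$ such that the times $t_k=(k-1)\Delta t+o$ satisfy
\begin{equation}\label{eq:offset}
\sum_{k=1}^M|\mathcal O^y\zeta(t_k)|^2\le\frac2{\Delta t}\int_0^\tau|\mathcal O^y\zeta|^2 .
\end{equation}
Let $F(s)=\sum_k(F_k-F_{k-1})\one_{\{s>t_k\}}$. For $t\in[0,\tau]$ we have $\zeta(t)-\zeta(t_k)=\int_0^\tau(\one_{\{s>t_k\}}-\one_{\{s>t\}})\,\partial_t\zeta(s)\,\d s$, and hence
\begin{equation}\label{eq:identity}
\langle\Pi\bar f,\zeta(t)\rangle
=\sum_{k=1}^M\langle F_k-F_{k-1},\zeta(t_k)\rangle
+\int_0^\tau\bigl\langle F(s)-\one_{\{s>t\}}F_M,\partial_t\zeta(s)\bigr\rangle\,\d s .
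\end{equation}
By \eqref{eq:Fenergy} and \eqref{eq:times},
\[
\tau\int_0^\tau\bigl\|\nabla\bigl(F(s)-\one_{\{s>t\}}F_M\bigr)\bigr\|_{L^2}^2\,\d s
\le C\tau^2+\frac C{r\delta^dv^2}\Bigl(1+\frac{\delta^{2-d}\Lambda^2}r\Bigr)
\le C\frac{v_*^2}{v^2}.
\]
The integral in \eqref{eq:identity} is therefore at most $C(v_*/v)\bigl(\tau^{-1}\int_0^\tau\|\partial_t\zeta\|_{-1}^2\bigr)^{1/2}$.

\medskip\noindent
\emph{Step 4: the observed term.}
Put $b_k=\Phi_k-\Phi_{k-1}$, so that $b_k\ge0$ and $\sum_kb_k=1$. The sum in \eqref{eq:identity} equals
\[
\sum_{k,z}\bar f(z)\,b_k(z)\,\langle\pi_z,\zeta(t_k)\rangle .
\]
The sites with $\ell z\notin K_\delta$ lie in a bounded number of coordinate hyperplanes. By \eqref{eq:fbar} and Cauchy--Schwarz, they contribute at most $C\delta\|\zeta\|_\infty$.

If $\ell z\in K_\delta$ and $b_k(z)>0$, then some sensor $j$ is at $\ell z$ at time $t_k$, and
\[
\bigl|\langle\pi_z,\zeta(t_k)\rangle-(\mathcal O^y\zeta)_j(t_k)\bigr|
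=\bigl|\langle(1-Z)\pi_z,\zeta(t_k)\rangle\bigr|\le\alpha\ell^d\|\zeta\|_\infty .
\]
These errors contribute at most $C_d\alpha\|\zeta\|_\infty$. For fixed $k$, different sites correspond to different sensors. By Cauchy--Schwarz, \eqref{eq:offset} and $M\ell^d\le C/r$, the readings themselves contribute at most
\[
\Bigl(\ell^d\sum_z\bar f(z)^2\Bigr)^{1/2}\Bigl(\ell^d\sum_k|\mathcal O^y\zeta(t_k)|^2\Bigr)^{1/2}
\le\frac C{\sqrt r}\Bigl(\frac1\tau\int_0^\tau|\mathcal O^y\zeta|^2\Bigr)^{1/2}.
\]

\medskip\noindent
\emph{Step 5: conclusion.}
By \eqref{eq:fbar}, $|\langle f-\Pi\bar f,\zeta(t)\rangle|\le C\delta\|\zeta\|_\infty$. Adding the bounds and taking the supremum over $f$, we find for all $t\in[0,\tau]$ that
\[
\|\zeta(t)\|_{-1}\le\frac C{\sqrt r}\Bigl(\frac1\tau\int_0^\tau|\mathcal O^y\zeta|^2\Bigr)^{1/2}
+C\frac{v_*}v\Bigl(\frac1\tau\int_0^\tau\|\partial_t\zeta\|_{-1}^2\Bigr)^{1/2}
+(C\delta+C_d\alpha)\|\zeta\|_\infty .
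\]
The same holds on each period. Taking the $L^2(0,1)$ norm proves \eqref{eq:stability}.
\end{proof}

\subsection{The largest invisible perturbation}

Let $\mathcal K$ be the set of smooth flows with $1/2\le w\le2$ and $\mathcal A[h]\le1$. The ambiguity left by the best trajectories is
\[
\mathcal D(r,\delta,v):=\inf_{y\in\mathcal Y(r,\delta,v)}\
\sup\Bigl\{\Bigl(\int_0^1W_2(\rho_t,\rho_t')^2\,\d t\Bigr)^{1/2}:\ h,h'\in\mathcal K,\ \mathcal O^yw=\mathcal O^yw'\Bigr\}.
\]
Every reconstruction method has worst-case error at least $\mathcal D/2$ on $\mathcal K$, even with noiseless data.

\begin{corollary}[Sharp ambiguity and threshold]\label{cor:sharp}
There is $c_0>0$, depending only on $d$, such that the following hold for $r\delta^d\le c_0$.
\begin{enumerate}
\item[(i)] For every kernel, $\mathcal D(r,\delta,v)\ge c_0\min\{1,v_*/v\}$.
\item[(ii)] For a tiling kernel there are $c,C>0$, depending only on $d$ and $\kappa_0$, such that
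\[
c\min\Bigl\{1,\ \delta+\frac{v_*}v\Bigr\}\le\mathcal D(r,\delta,v)\le C\min\Bigl\{1,\ \delta+\frac{v_*}v\Bigr\}.
\]
\item[(iii)] For every kernel, and along any sequence with $r\delta^d\to0$, one has $\mathcal D\to0$ if and only if $v/v_*\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), fix $y$ and apply Lemma~\ref{lem:hide} with $f=x_1-1/2$ and $\varepsilon=1/24$. Then $|\zeta|\le1$, $\|\partial_t\zeta\|_*\le C(1+v/v_*)$, and
\[
\int_\Omega f\zeta=\int_\Omega f^2-\int_\Omega(1-P)f^2-a^2\int_\Omega P\ge\frac1{12}-\frac\varepsilon2-4\varepsilon^2\ge\frac1{24}.
\]
Let $\lambda=c\min\{1,v_*/v\}$ with $c$ small. By Lemma~\ref{lem:compare}, the density $1+\lambda\zeta$ defines a flow in $\mathcal K$ whose Wasserstein distance from the uniform flow is at least $\lambda/24$ at every time. The two flows have the same data.

If $v\ge Cv_*$, apply Theorem~\ref{thm:stability} to $\zeta=w-w'$. Together with Lemma~\ref{lem:compare}, it gives
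\begin{equation}\label{eq:Dupper}
\mathcal D\le C(\delta+v_*/v)+C_d\,\alpha(\beta),
\end{equation}
where $C$ depends on $d,\kappa_0,\beta$. Since always $\mathcal D\le\sqrt d$, this proves the upper bound in (ii).

For the lower bound in (ii), it remains to show that $\mathcal D\ge c\delta$. Let $\alpha(\beta)=0$ and $\ell=\beta\delta$. Periodization gives $\int\kappa_0(x)e^{2\pi\mathrm ix_1/\beta}\,\d x=0$. Put $u(x)=\sin(2\pi(x_1-\frac12)/\ell)$. Every footprint lies in $\overline\Omega$, so the stationary density $1+u/2$ has the same data as the uniform one for all $y$. Testing with the $1$-Lipschitz function $\ell u/(2\pi)$ shows that their distance is at least $c\delta$.

In (iii), necessity follows from (i). For sufficiency, note that $\delta\to0$, so \eqref{eq:Dupper} gives $\limsup\mathcal D\le C_d\,\alpha(\beta)$ for every small $\beta$. Now let $\beta\to0$.
\end{proof}

\begin{remark}[Raster scans are not optimal]
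Let $r=1$ and $d\ge2$. Suppose that the last coordinate of $y$ stays within $R\delta$ of a smooth function $\gamma$ with $|\dot\gamma|\le Rv\delta^{d-1}$, for a fixed $R$. This is the case for a raster with line spacing comparable to $\delta$, run forward and backward. Choose $\chi\in C_c^\infty(\R;[0,1])$ equal to one on $[-R-1,R+1]$, and put
\[
p=1-\chi\Bigl(\frac{x_d-\gamma(t)}\delta\Bigr),\qquad J=-\dot\gamma\,(1-p)\,e_d .
\]
Then $p=0$ on $\mathcal F_y$, $\int_\Omega(1-p)\le C_R\delta$, $\partial_tp+\dv J=0$, and $\|J\|_{L^2}\le C_Rv\delta^{d-1/2}$. For such trajectories the proof of Theorem~\ref{thm:impersonation} therefore applies whenever $v=o(\delta^{1/2-d})$. In the plane this is $o(\delta^{-3/2})$, whereas the scan of Lemma~\ref{lem:scan} succeeds as soon as $v\gg\delta^{-1}\log(1/\delta)$.
\end{remark}

\subsection{Interpretation}

These results show how far the mechanism behind the joint form extends to the ambient space. Well above $v_*$, density bounds and a bound on the action give approximate recovery in Wasserstein distance, with no finite-dimensional reduction. Well below $v_*$, the same prior information and the data together exclude no smooth flow that satisfies the bounds strictly. Letting the trajectories depend on the truth does not help, since Theorem~\ref{thm:impersonation} allows arbitrary trajectories for each fixed $h^\dagger$.

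The lower bounds concern the transport action as the only penalty. The impersonating flows are smooth, but we obtain no uniform bound on their norms in $L^2(0,1;H^s)$ or $H^1(0,1;L^2)$. They are therefore consistent with the results of \citet{MdH}, whose functional also penalizes these norms. They show that below the critical speed some additional prior information of this kind is needed for identifiability, and not only for the existence of minimizers. We have worked on a cube with a pointwise speed limit, and we have not determined the best constants.

\end{document}
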